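\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ts}{T^{\sharp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rd}{rd}

\title{Optimal rates for max-qnorm tensor completion\\ under $k$-wise independent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-qnorm is a nonconvex extension of the matrix max-norm to tensors of order $d\ge3$. Ghadermarzy, Plan and Y{\i}lmaz proved that least squares over a max-qnorm ball estimates an $N\times\cdots\times N$ tensor from $m$ noisy entries with mean squared error $O(\sqrt{N/m})$, for every sampling distribution. Their proof replaces the ball by a convex set. We ask whether the nonconvexity has any statistical value, and find that this depends on how many coordinates of a sampled index are independent. If any $k\le d-1$ of them are independent, the same estimator has error $O((N/m)^{k/(k+1)})$. For each $k$ there is a distribution under which no estimator does better. The known exponent $1/2$ is therefore sharp for arbitrary sampling, improves to $2/3$ under pairwise independence, and reaches $1-1/d$ under uniform sampling. We also find the sharp dependence on the radius, which has a phase transition. When the noise level is at least the bound on the entries, our upper and lower bounds agree up to constants that depend only on $d$.
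\end{abstract}

\section{Introduction}\label{sec:intro}
Tensor completion is the problem of estimating a multi-dimensional array from a few of its entries. The coordinates of an observed index are often dependent. In a table indexed by user, time and location, two coordinates may nearly determine the third. Fractional factorial experiments are designed so that any few factors vary independently, although most combinations of all the factors never occur.

For matrices, max-norm constraints give error bounds that hold under every sampling distribution \cite{CZ}. Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY} extended this approach to tensors in two ways. The \emph{M-norm} is the atomic norm generated by rank-one sign tensors. The \emph{max-qnorm} bounds the rows of the factors in a CP decomposition and is not convex. For both constraints they proved an error bound of order $\sqrt{N/m}$. They treat the max-qnorm by placing its unit ball inside a multiple of the M-norm ball, so nonconvexity appears in their analysis only as a cost. Their matching lower bound is proved for the M-norm ball, while their algorithms use the max-qnorm. This suggests the following question.
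\begin{quote}
\emph{Is the max-qnorm ball easier to learn than its convex hull, and if so, under which sampling distributions?}
\end{quote}
We show that there are $d-1$ different rates, one for each order of independence of the coordinates of a sampled index. Our contributions are the following.
\begin{itemize}
\item We construct a short, unbiased random encoding of any tensor with bounded max-qnorm. Its variance at an entry is controlled by products over only $d-1$ of the $d$ coordinates.
\item We use the encoding to bound the error of the max-qnorm estimator of \cite{GPY} under $k$-wise independent sampling. The estimator needs to know neither $k$ nor the distribution, and there is no assumption on rank or incoherence.
\item For each $k$ we prove a matching minimax lower bound under one explicit distribution.
\item We deduce that $N(R/\alpha)^{2k/(dk-d+1)}$ is the order of the sample size needed for a small constant relative error, where $R$ bounds the max-qnorm and $\alpha$ bounds the entries. Pairwise independence already lowers the known $N(R/\alpha)^2$ to $N(R/\alpha)^{4/(d+1)}$.
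\end{itemize}

\subsection{Notations and basics on tensors}
Throughout, $d\ge3$, $N\ge2$ and $k\in\{1,\dots,d-1\}$. A tensor is a real function of $\omega=(i_1,\dots,i_d)\in[N]^d$, and $\|T\|_\infty$ is its largest entry in absolute value. The max-qnorm is
\[
\|T\|_{\max}=\inf\Big\{\prod_{j=1}^d\|U^{(j)}\|_{2,\infty}\ :\ T(\omega)=\sum_b\prod_{j=1}^dU^{(j)}(i_j,b)\ \text{ for all }\omega\Big\},
\]
where $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row, and the factors may have any finite number of columns. Put
\[
K(\alpha,R)=\{T:\|T\|_\infty\le\alpha,\ \|T\|_{\max}\le R\}.
\]
Concatenating factors shows that $\|T\|_{\max}^{2/d}$ is subadditive \cite{GPY}. It is thus at most $\sum_\omega|T(\omega)|^{2/d}$ and is continuous, so $K(\alpha,R)$ is compact.

For a distribution $\Pi=(\pi_\omega)$ on $[N]^d$ we write $\E_\Pi f=\sum_\omega\pi_\omega f(\omega)$. As in \cite{GPY}, errors are measured by $\|X\|_\Pi^2=\E_\Pi X^2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ and, when it is present, on the parameter $L$ of Definition~\ref{def:Pk}.

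\subsection{Simplified bounds on the recovery error}
Draw $m$ indices independently from $\Pi$, and observe the corresponding entries of $\Ts$ with Gaussian noise of variance $\sigma^2$. Call $\Pi$ \emph{$k$-wise independent} if any $k$ coordinates of $\omega\sim\Pi$ are independent. Every distribution is $1$-wise independent.

\begin{thm}\label{thm:simple}
Let $R,\sigma\ge\alpha>0$, and let $\hat T$ be the least squares estimate over $K(\alpha,R)$. If $\Pi$ is $k$-wise independent and $\Ts\in K(\alpha,R)$, then
\[
\E\|\hat T-\Ts\|_\Pi^2\le C\,R^{\frac2{k+1}}\Big(\frac{\sigma^2N}{m}\Big)^{\frac k{k+1}}.
\]
There is a $k$-wise independent distribution with uniform marginals under which every estimator has worst-case error of at least this order, whenever $(\sigma/\alpha)^2(R/\alpha)^{2k}N<m\le N^{k+1}$. For $k=d-1$ it is the uniform distribution.
\end{thm}

This is a special case of Theorems~\ref{thm:upper} and~\ref{thm:lower}, which also cover smaller samples and weaker noise.

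\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:encoding} describes the encoding, and Section~\ref{sec:upper} states the error bounds. We compare them with known bounds in Section~\ref{sec:compare} and state the lower bound in Section~\ref{sec:lower}. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:open} lists what remains open.

\section{Related work}\label{sec:related}
\subsection{Past results}
Max-norm constrained matrix completion was analyzed by Foygel and Srebro \cite{FS} and by Cai and Zhou \cite{CZ}. The closest work to ours is \cite{GPY}, whose model and estimator we use. Harris and Zhu \cite{HZ} and Harris, L\'opez, Read and Zhu \cite{HLRZ} studied the max-qnorm and the M-norm under deterministic sampling and improved their bounds in terms of rank. Their error bounds also pass through rank-one sign tensors.

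Under uniform sampling, the exponent $1-1/d$ is suggested by known facts. A bound on the squared Frobenius norms of CP factors amounts to an $\ell_{2/d}$ bound on the CP weights \cite{BMG,Fan}. Estimation over $\ell_p$ and Schatten-$p$ balls has exponent $1-p/2$ \cite{DJ,NW}. Fan et al.\ \cite{Fan} proved the corresponding Frobenius-norm covering bound for orthogonally decomposable tensors, together with generalization bounds for CP factors of a given width. These results do not address dependent coordinates. A $k$-wise independent distribution can live on a vanishing fraction of the entries, so a change of measure does not reduce it to the uniform case.

For exactly low-rank tensors there are better bounds, obtained with other estimators; see \cite{Suzuki,XYZ,FR,Lopez}. Those bounds grow with the rank, which a max-qnorm constraint does not control.

\subsection{Sources of the techniques}
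Unbiased random approximation as a way of bounding entropy is due to Maurey \cite{Pisier}. Estimating a multi-way inner product with correlated random signs is familiar from join-size sketching \cite{DGGR}. Averaging a weighted union bound over a random hypothesis is the PAC-Bayesian method \cite{McA}. The lower bound uses Assouad's method \cite{Tsy} and a version on the torus of the polynomial construction of $k$-wise independent variables \cite{Joffe}. The main ingredient that we add is a sketch in which different rows receive different numbers of repetitions, so that its variance is bounded by a function from a small fixed family.

\section{Encoding tensors of bounded max-qnorm}\label{sec:encoding}
\subsection{Lists and budgets}
A \emph{list} is a nonempty finite sequence $z=(z_1,z_2,\dots)$ of integers. Its \emph{cost} is
\[
\ell(z)=\sum_h\log\big(6(1+|z_h|)^2\big).
\]
Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$, we have
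\begin{equation}\label{eq:kraft}
\sum_ze^{-\ell(z)}\le1.
\end{equation}

Fix probability distributions $\nu_1,\dots,\nu_d$ on $[N]$ and an integer $s\ge1$. A \emph{budget} is a tuple $w=(w^1,\dots,w^d)$ of functions $w^j:[N]\to\{1,\dots,2s\}$ such that $w^j$ has mean at most $2$ both under $\nu_j$ and under the uniform distribution. Let $\mathcal W_s$ be the set of budgets. The partial sums of $w^j$ form a subset of $[2N]$ that determines $w^j$. Hence
\begin{equation}\label{eq:count}
|\mathcal W_s|\le4^{dN},
\end{equation}
whatever the value of $s$. For a budget $w$ define
\[
P_w(\omega)=\frac{\prod_jw^j(i_j)}{\min_jw^j(i_j)}=\max_j\prod_{j'\ne j}w^{j'}(i_{j'}).
\]

\begin{thm}\label{thm:code}
There is a map $D$ from lists to tensors, depending only on $N$ and $d$, with the following property. If $\|T\|_{\max}\le1$ and $s\ge1$ is an integer, there are budgets $w_1,\dots,w_{2ds}\in\mathcal W_s$ and a random list $Z$ such that
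\[
\E\,\ell(Z)\le CNs,\qquad \E D(Z)=T,\qquad
\Var D(Z)(\omega)\le\frac C{s^d}\sum_{g=1}^{2ds}P_{w_g}(\omega)\quad\text{for all }\omega.
\]
Moreover, $\Var D(Z)(\omega)\le C/s$ for all $\omega$.
\end{thm}

The encoding splits the columns of the factors into $2ds$ groups. Within a group of small columns, a row stores a number of independent sketches roughly proportional to its squared norm in that group. An entry is decoded from the sketches that all of its $d$ rows have stored. This averaging produces the denominator of $P_w$.

\subsection{The effect of independence}
We need independence only up to a constant factor.

\begin{dfn}\label{def:Pk}
Let $L\ge1$. We write $\Pi\in\mathcal P_k(L)$ if there are probability distributions $\nu_1,\dots,\nu_d$ on $[N]$ such that, for every $I\subset[d]$ with $|I|=k$, the marginal of $\Pi$ on the coordinates in $I$ is at most $L\bigotimes_{j\in I}\nu_j$.
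\end{dfn}

A $k$-wise independent distribution belongs to $\mathcal P_k(1)$. A distribution with $\max_\omega\pi_\omega\le L/N^d$ belongs to $\mathcal P_{d-1}(L)$. From now on budgets are defined with the $\nu_j$ of Definition~\ref{def:Pk}, and we set
\[
\gamma=k/(d-1)\in(0,1].
\]

\begin{lem}\label{lem:moment}
If $\Pi\in\mathcal P_k(L)$ and $w\in\mathcal W_s$, then $\E_\Pi P_w^\gamma\le C$ and $\E_\Pi P_w\le Cs^{d-1-k}$.
\end{lem}

So the variance of the encoding is $O(1/s)$ at every entry, but $O(s^{-k})$ on average. This is the source of the exponent in Theorem~\ref{thm:simple}.

\begin{cor}\label{cor:entropy}
If $\Pi\in\mathcal P_k(L)$ and $0<\epsilon\le1$, the unit max-qnorm ball can be covered by $\exp(CN\epsilon^{-2/k})$ balls of radius $\epsilon$ in $\|\cdot\|_\Pi$.
\end{cor}

\section{Max-qnorm constrained tensor completion}\label{sec:upper}
\subsection{Observation model}
Let $0<\alpha\le R$, $\sigma\ge0$ and $\Ts\in K(\alpha,R)$. We observe pairs $(\omega_t,Y_t)$ with
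\[
Y_t=\Ts(\omega_t)+\sigma\xi_t,\qquad t=1,\dots,m,
\]
where the $\omega_t\sim\Pi$ and $\xi_t\sim\mathcal N(0,1)$ are all independent. Put
\[
\bar\sigma=\max\{\sigma,\alpha\},\qquad \rho=\frac R\alpha,\qquad n=\frac{\alpha^2m}{\bar\sigma^2N}.
\]
Thus $n$ is the average number of samples per slice, discounted for noise.

\subsection{Max-qnorm constrained least squares estimation}
Let $\hat T$ minimize $\mathcal L_m(X)=\frac1m\sum_t(X(\omega_t)-Y_t)^2$ over $K(\alpha,R)$. Define
\begin{equation}\label{eq:Phi}
\Phi_k(\rho,n)=\min\Big\{1,\ \ \rho^{\frac2d}\,n^{-1+\frac{d-1}{dk}},\ \ \rho^{\frac2{k+1}}\,n^{-\frac k{k+1}}\Big\}.
\end{equation}
The ratio of the second term to the third is $(n^{1/k}/\rho^2)^{\frac1{k+1}-\frac1d}$. For $k<d-1$ the second term is therefore the smaller one when $n<\rho^{2k}$, and the third when $n>\rho^{2k}$. For $k=d-1$ they coincide.

\begin{thm}\label{thm:upper}
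Let $\Pi\in\mathcal P_k(L)$. For every $x>0$, with probability at least $1-4e^{-x}$,
\[
\|\hat T-\Ts\|_\Pi^2\le C\Big(\alpha^2\Phi_k(\rho,n)+\frac{\bar\sigma^2x}m\Big).
\]
Moreover, $\E\|\hat T-\Ts\|_\Pi^2\le C\alpha^2\Phi_k(\rho,n)$.
\end{thm}

This bound does not improve when $\sigma$ falls below $\alpha$. By Theorem~\ref{thm:lower}, it cannot improve in general if $n\le\rho^{2k}$. For larger samples it can.

\begin{thm}\label{thm:small}
Let $\Pi\in\mathcal P_k(L)$, $\sigma\le\alpha$ and $m\ge N$. Then
\[
\E\|\hat T-\Ts\|_\Pi^2\le C\Big(R^{\frac2{k+1}}\Big(\frac{\sigma^2N}m\Big)^{\frac k{k+1}}+\frac{R^2N}m\log^2\frac{em}N\Big).
\]
\end{thm}

\begin{rem}
The proofs use only that $\hat T\in K(\alpha,R)$ and $\mathcal L_m(\hat T)\le\mathcal L_m(\Ts)$. Both theorems thus apply to any feasible tensor that fits the data as well as $\Ts$ does. We make no claim about the time needed to find one.
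\end{rem}

\section{Comparison to past results}\label{sec:compare}
In our notation, the max-qnorm bound of \cite{GPY} has order $\alpha^2\rho/\sqrt n$. Since $\Phi_1=\min\{1,\rho/\sqrt n\}$, it is the case $k=1$ of Theorem~\ref{thm:upper}. For $k\ge2$ our bound is smaller by a factor of order at least $(\rho^2n)^{\frac12-\frac1{k+1}}$.

Suppose that $\sigma\le\alpha$. By the second term of \eqref{eq:Phi}, the expected error is at most $\epsilon\alpha^2$ once
\begin{equation}\label{eq:sample}
m\ge CN\rho^{\frac{2k}{dk-d+1}}\,\epsilon^{-\frac{dk}{dk-d+1}}.
\end{equation}
The table gives the error for fixed $\alpha,R,\sigma>0$, and the sample size for fixed $\epsilon$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Sampling & Error & Sample size\\\hline
arbitrary \cite{GPY} & $(N/m)^{1/2}$ & $N\rho^2$\\
pairwise independent & $(N/m)^{2/3}$ & $N\rho^{4/(d+1)}$\\
$k$-wise independent & $(N/m)^{k/(k+1)}$ & $N\rho^{2k/(dk-d+1)}$\\
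uniform & $(N/m)^{1-1/d}$ & $N\rho^{2/(d-1)}$
\end{tabular}
\end{center}

A tensor of CP rank $r$ satisfies $\|T\|_{\max}\le r^{d(d-1)/2}\|T\|_\infty$ \cite{GPY}. Under uniform sampling, and for fixed $\epsilon$, the max-qnorm estimator therefore needs $O(r^dN)$ samples. The earlier bounds for this estimator are $O(r^{d^2-d}N)$ in \cite{GPY} and $O(r^{d^2-d-1}N)$ with the rank estimate of \cite{HZ}. The bound for the M-norm estimator in \cite{HLRZ} is $O(r^{3d-5}N)$. We do not claim that $r^d$ is optimal on the smaller class of rank-$r$ tensors.

There is no conflict with the lower bound of order $\sqrt{N/m}$ in \cite{GPY}. That bound concerns the M-norm ball, and its proof uses tensors $A\circ\one\circ\cdots\circ\one$, where $A$ is a matrix of small max-norm and large rank. Appending a constant mode leaves the M-norm unchanged. In the obvious max-qnorm factorization it costs the square root of the number of columns, and Theorem~\ref{thm:upper} shows that the cost cannot be bounded.

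\section{Information theoretic lower bound}\label{sec:lower}
We define a distribution $\Pi_k$ that depends only on $N$, $d$ and $k$. Let $\beta_0,\dots,\beta_{k-1}$ be independent and uniform on $[0,1)$, and put
\begin{equation}\label{eq:Pik}
f(y)=\sum_{h=0}^{k-1}\beta_h\binom yh,\qquad i_j=1+\big\lfloor N\{f(j-2)\}\big\rfloor\quad(2\le j\le d),
\end{equation}
where $\{\cdot\}$ is the fractional part. Let $i_1$ be uniform on $[N]$ and independent of the $\beta_h$. Then $\Pi_k$ is the law of $(i_1,\dots,i_d)$.

Evaluation of $f$ at $k$ distinct nonnegative integers is given by a nonsingular integer matrix. Such a matrix maps the torus $(\mathbb R/\mathbb Z)^k$ onto itself and preserves the uniform measure. Hence any $k$ coordinates are independent and uniform under $\Pi_k$, and $\Pi_{d-1}$ is uniform on $[N]^d$. Under $\Pi_1$ the last $d-1$ coordinates are equal. Under $\Pi_2$ they form a rounded random arithmetic progression modulo $N$.

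Write $\mathcal M_k=\inf_{\tilde T}\sup_{\Ts\in K(\alpha,R)}\E\|\tilde T-\Ts\|_{\Pi_k}^2$, where the samples are drawn from $\Pi_k$ and $\tilde T$ ranges over all estimators.

\begin{thm}\label{thm:lower}
Let $\sigma\ge0$ and $m\le N^{k+1}$.
\begin{enumerate}
\item If $n\le\rho^{2k}$, then $\mathcal M_k\ge c\,\alpha^2\Phi_k(\rho,n)$.
\item If $n>\rho^{2k}$, then
$\displaystyle\mathcal M_k\ge c\Big(R^{\frac2{k+1}}\Big(\frac{\sigma^2N}m\Big)^{\frac k{k+1}}+\frac{R^2N}m\Big)$.
\end{enumerate}
\end{thm}

\begin{rem}
Let $m\le N^{k+1}$. If $\sigma\ge\alpha$ or $n\le\rho^{2k}$, then the largest minimax risk over $\mathcal P_k(L)$ has order exactly $\alpha^2\Phi_k(\rho,n)$, and least squares attains it. In particular the power of $\rho$ in \eqref{eq:sample} is optimal for small fixed $\epsilon$, even without noise. In the remaining case, Theorem~\ref{thm:small} is sharp except possibly for the logarithmic factor in its second term.
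\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:code}}
We may encode $T/2$ and double the decoded tensor. So assume that
\[
T(\omega)=\sum_b\prod_ju_b^j(i_j),\qquad \sum_bu_b^j(i)^2\le1\quad\text{for all }i,j.
\]
For real $y$, let $\rd(y)\in\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$ be the random integer with mean $y$. Every rounding uses fresh randomness, and different groups are encoded independently.

\paragraph{Groups and budgets.}
Give column $b$ the mass $s\sum_{j,i}(\nu_j(i)+1/N)u_b^j(i)^2$. The total mass is at most $2ds$. Each column of mass greater than $1$ forms a \emph{heavy} group by itself. Pack the other columns into \emph{light} groups, closing a group as soon as its mass exceeds $1$. A light group has mass at most $2$. All groups but at most one have mass greater than $1$, so there are at most $2ds$ groups. Add empty light groups until there are exactly $2ds$.

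For a group $G$, let $A_G$ be the least positive integer that is at least its mass. Then $\sum_GA_G\le4ds$. Put
\[
v_G^j(i)=\sum_{b\in G}u_b^j(i)^2,\qquad w_G^j(i)=1+\big\lfloor sv_G^j(i)/A_G\big\rfloor.
\]
The function $sv_G^j/A_G$ is at most $s$, and has mean at most $1$ under $\nu_j$ and under the uniform distribution. Thus $w_G\in\mathcal W_s$. Also
\begin{equation}\label{eq:vw}
v_G^j(i)\le\frac{A_Gw_G^j(i)}s,\qquad \sum_Gw_G^j(i)\le2ds+s.
\end{equation}
Let $T_G$ be the sum of the rank-one terms in $G$. We construct an unbiased estimate $\tilde T_G$ of $T_G$ with variance at most $Cs^{-d}P_{w_G}$. It is determined by $s$, $A_G$, $w_G$, the type of $G$, and further integers of expected total cost at most $CNA_G$. We drop the subscript $G$ from $A$, $v$ and $w$.

\paragraph{Light groups.}
Take independent uniform signs $\zeta^j_{b,h}$ for $j<d$, $b\in G$ and $h\le2s$, and put $\zeta^d_{b,h}=\prod_{j<d}\zeta^j_{b,h}$. For each $j$, each $i$ and each $1\le h\le w^j(i)$, store
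\[
z_h^j(i)=\rd\Big(\sqrt{s/w^j(i)}\,\sum_{b\in G}\zeta_{b,h}^ju_b^j(i)\Big).
\]
For fixed $j$ and $h$ the signs in this sum are independent and uniform, also when $j=d$. Khintchine's inequality bounds the $L_{2d}$ norm of the sum by $\sqrt{2d\,v^j(i)}$. By \eqref{eq:vw} and $A\le2$,
\begin{equation}\label{eq:khin}
\|z_h^j(i)\|_{L_{2d}}\le2\sqrt d+1.
\end{equation}
At most $2dN$ integers are stored, so their expected cost is at most $CN$.

For an entry $\omega$ let $\underline w=\min_jw^j(i_j)$, and define
\[
\tilde T_G(\omega)=\frac1{\underline w}\sum_{h=1}^{\underline w}\ \prod_{j=1}^d\sqrt{w^j(i_j)/s}\;z_h^j(i_j).
\]
The expectation of $\prod_j\zeta^j_{b_j,h}=\prod_{j<d}\zeta^j_{b_j,h}\zeta^j_{b_d,h}$ is $1$ if $b_1=\dots=b_d$, and $0$ otherwise. Averaging first over the roundings and then over the signs shows that each summand has mean $T_G(\omega)$. By \eqref{eq:khin} and H\"older's inequality, each has second moment at most $Cs^{-d}\prod_jw^j(i_j)$. The summands are independent, so $\Var\tilde T_G(\omega)\le Cs^{-d}P_w(\omega)$.

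\paragraph{Heavy groups.}
Let $G=\{b\}$ and $\tau=A^{-d}s^{-1/2}$. Store $z^j(i)=\rd(u_b^j(i)/\tau)$, and put $\tilde T_G(\omega)=\prod_j\tau z^j(i_j)$. This is unbiased. Since $v^j+\tau^2\le2Aw^j/s$,
\[
\Var\tilde T_G(\omega)\le\prod_j\big(v^j(i_j)+\tau^2\big)-\prod_jv^j(i_j)
\le d\tau^2\Big(\frac{2A}s\Big)^{d-1}P_w(\omega)\le\frac C{s^d}P_w(\omega).
\]
We have $|z^j(i)|\le1+A^d\sqrt{Aw^j(i)}$, so this integer costs at most $C(A+w^j(i))$. The total cost is at most $CNA$.

\paragraph{The list.}
The list $Z$ starts with $s$. For each group it then contains the type, $A_G$, $w_G$ and the stored integers, in a fixed order. It can be parsed from left to right. Let $D(Z)=\sum_G\tilde T_G$, and let $D$ vanish on lists that do not have this format. Recording $w_G$ costs at most $CN$, so $\E\ell(Z)\le Cs+CN\sum_GA_G\le CNs$. Means and variances add over the groups, which gives the other two displayed claims. Finally, \eqref{eq:vw} gives
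\[
\sum_GP_{w_G}(\omega)\le\sum_j\prod_{j'\ne j}\sum_Gw_G^{j'}(i_{j'})\le Cs^{d-1},
\]
which proves the last claim.\qed

\subsection{Proofs of Lemma \ref{lem:moment} and Corollary \ref{cor:entropy}}
Fix $j$. Each $j'\ne j$ lies in a fraction $\gamma$ of the $k$-element subsets $I$ of $[d]\setminus\{j\}$. By the inequality of arithmetic and geometric means,
\[
\prod_{j'\ne j}w^{j'}(i_{j'})^\gamma\le\binom{d-1}k^{-1}\sum_I\prod_{j'\in I}w^{j'}(i_{j'}).
\]
Each product on the right has $\Pi$-mean at most $2^kL$. Summing over $j$ gives $\E_\Pi P_w^\gamma\le d2^kL$. Since $P_w\le(2s)^{d-1}$, we have $P_w\le(2s)^{d-1-k}P_w^\gamma$. This proves the lemma.

For the corollary, Theorem~\ref{thm:code} and the lemma give $\E\|D(Z)-T\|_\Pi^2\le Cs^{-k}$. By Markov's inequality, some list $z$ satisfies both $\ell(z)\le CNs$ and $\|D(z)-T\|_\Pi^2\le Cs^{-k}$. By \eqref{eq:kraft} at most $e^{CNs}$ lists have such a cost. Take $s=\lceil C\epsilon^{-2/k}\rceil$.\qed

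\subsection{Proof of Theorem \ref{thm:upper}}
Write $\E_Sf=\frac1m\sum_tf(\omega_t)$, $\|X\|_S^2=\E_SX^2$ and $\langle\xi,X\rangle_S=\frac1m\sum_t\xi_tX(\omega_t)$. If $\mathcal L_m(T)\le\mathcal L_m(\Ts)$, then $\Delta=T-\Ts$ satisfies
\begin{equation}\label{eq:basic}
\|\Delta\|_S^2\le2\sigma\langle\xi,\Delta\rangle_S.
\end{equation}
Fix a function $f:[N]^d\to[0,1]$, a tensor $X$ and $y>0$. Each of the following holds with probability at least $1-e^{-y}$:
\begin{align}
\frac1m\sum_t(1+|\xi_t|)f(\omega_t)&\le8\E_\Pi f+y/m,\label{eq:up}\\
\E_\Pi f&\le2\E_Sf+2y/m,\label{eq:down}\\
\langle\xi,X\rangle_S&\le\|X\|_S\sqrt{2y/m}.\label{eq:gauss}
\end{align}
Indeed, convexity and $\E e^{1+|\xi_1|}<9$ give $\E e^{(1+|\xi_1|)f(\omega_1)}\le1+8\E_\Pi f$ and $\E e^{-f(\omega_1)}\le1-\frac12\E_\Pi f$. Markov's inequality then gives \eqref{eq:up} and \eqref{eq:down}. Inequality \eqref{eq:gauss} is the Gaussian tail bound, conditional on the indices.

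The main step is the next lemma. In it $\rho$ is any positive number, and
\[
\varepsilon_s^2=s^{1-k}\min\{\rho^2/s,\ (\rho^2/s)^\gamma\}.
\]

\begin{lem}\label{lem:ls}
Let $\Pi\in\mathcal P_k(L)$, $\Ts\in K(1,\rho)$, $\bar\sigma=\max\{\sigma,1\}$ and $x>0$. Assume that $k\ge2$ or $\sigma\le1$. Let $s_0\ge1$ be an integer with $\varepsilon_{s_0}^2\le\bar\sigma^2Ns_0/m$. With probability at least $1-4e^{-x}$, every $T\in K(1,\rho)$ with $\mathcal L_m(T)\le\mathcal L_m(\Ts)$ satisfies
\[
\|T-\Ts\|_\Pi^2\le C\bar\sigma^2(Ns_0+x)/m.
\]
\end{lem}

\begin{proof}
\emph{Step 1: clipping.}
For a list $z$, let $F_z$ be $\rho D(z)$ with its entries clipped to $[-2,2]$. Let $\mathcal B_s$ be the family of functions
\[
B=\min\Big\{1,\ \rho^2s^{-d}\sum_{g=1}^{2ds}P_{w_g}\Big\},\qquad w_1,\dots,w_{2ds}\in\mathcal W_s.
\]
By \eqref{eq:count}, $\log|\mathcal B_s|\le CNs$. The function $\min\{1,y\}$ is subadditive on $[0,\infty)$ and is at most $\min\{y,y^\gamma\}$. So Lemma~\ref{lem:moment} gives
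\begin{equation}\label{eq:EB}
\E_\Pi B\le Cs\min\{\rho^2s^{-1-k},\ (\rho^2s^{-d})^\gamma\}=C\varepsilon_s^2\qquad(B\in\mathcal B_s).
\end{equation}

Let $T\in K(1,\rho)$, and let $Z$ encode $T/\rho$ with parameter $s$. We write $\E'$ for expectation over the encoding alone. Put $X=\rho D(Z)-T$, so that $\E'X=0$. Entrywise,
\[
|F_Z-T|\le\min\{3,|X|\},\qquad |F_Z-\rho D(Z)|\le(|X|-1)_+\le X^2/4.
\]
Hence both $\E'(F_Z-T)^2$ and $|\E'F_Z-T|$ are at most $9\min\{1,\E'X^2\}$. By Theorem~\ref{thm:code}, there is $B\in\mathcal B_s$ with
\begin{equation}\label{eq:env}
\E'(F_Z-T)^2+|\E'F_Z-T|\le CB\quad\text{at every entry}.
\end{equation}

\emph{Step 2: a uniform event.}
Apply \eqref{eq:up} to each $B\in\mathcal B_s$ with $y=x+s+\log|\mathcal B_s|$. Apply \eqref{eq:down} to $(F_z-\Ts)^2/9$ and \eqref{eq:gauss} to $F_z-\Ts$, with $y=x+\ell(z)$. Apply \eqref{eq:gauss} to $F_z-F_{z'}$ with $y=x+\ell(z)+\ell(z')$. By \eqref{eq:kraft} and the union bound, with probability at least $1-4e^{-x}$ the following hold for all integers $s\ge1$, all $B\in\mathcal B_s$ and all lists $z,z'$:
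\begin{align}
\frac1m\sum_t(1+|\xi_t|)B(\omega_t)&\le C\big(\varepsilon_s^2+(Ns+x)/m\big),\label{eq:E1}\\
\|F_z-\Ts\|_\Pi^2&\le2\|F_z-\Ts\|_S^2+18(\ell(z)+x)/m,\label{eq:E2}\\
\langle\xi,F_z-\Ts\rangle_S&\le\|F_z-\Ts\|_S\sqrt{2(\ell(z)+x)/m},\label{eq:E3}\\
\langle\xi,F_z-F_{z'}\rangle_S&\le\|F_z-F_{z'}\|_S\sqrt{2(\ell(z)+\ell(z')+x)/m}.\label{eq:E4}
\end{align}
Fix data in this event and a tensor $T$ as in the lemma, and let $\Delta=T-\Ts$.

\emph{Step 3: chaining.}
For $h\ge0$ put
\[
s_h=2^hs_0,\qquad e_h=\varepsilon_{s_h},\qquad\eta_h=\sqrt{(Ns_h+x)/m},\qquad\delta_h=e_h+\eta_h.
\]
Let $Z_h$ be independent encodings of $T/\rho$ with parameters $s_h$, and write $F_h=F_{Z_h}$. Then $\E'(\ell(Z_h)+x)/m\le C\eta_h^2$. By \eqref{eq:EB}, \eqref{eq:env} and \eqref{eq:E1},
\begin{equation}\label{eq:approx}
\E'\|F_h-T\|_\Pi^2+\E'\|F_h-T\|_S^2+|\langle\xi,T-\E'F_h\rangle_S|\le C\delta_h^2.
\end{equation}
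Let $H$ be the least $h$ with $e_h\le\eta_h$. It exists because $e_h\to0$. Decompose
\[
\Delta=\E'(F_0-\Ts)+\sum_{h=1}^H\E'(F_h-F_{h-1})+(T-\E'F_H).
\]
Use \eqref{eq:E3} and \eqref{eq:E4} inside $\E'$, then Cauchy--Schwarz and \eqref{eq:approx}. This gives
\begin{equation}\label{eq:chain}
\langle\xi,\Delta\rangle_S\le C\Big(\eta_0(\|\Delta\|_S+\delta_0)+\sum_{h=1}^H\eta_h(\delta_h+\delta_{h-1})+\delta_H^2\Big).
\end{equation}
By the choice of $H$, $\delta_H^2\le2\eta_H\delta_H$. If $H=0$, the sum is empty and the last term is at most $2\eta_0\delta_0$. This is the case when $\sigma\le1$, by the assumption on $s_0$.

If $H\ge1$, then $k\ge2$. Consequently $e_h^2\le2^{-1-\gamma}e_{h-1}^2$, while $\eta_h^2\le2\eta_{h-1}^2$. For $1\le h\le H$ we have $\eta_{h-1}<e_{h-1}$, so $\delta_h+\delta_{h-1}\le5e_{h-1}$. The sum and the last term of \eqref{eq:chain} are therefore at most
\[
C\sum_{h=0}^{H-1}\eta_he_h\le C\eta_0e_0\sum_{h\ge0}2^{-\gamma h/2}\le C\eta_0\delta_0.
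\]
In both cases $\langle\xi,\Delta\rangle_S\le C\eta_0(\|\Delta\|_S+\delta_0)$. Since $\delta_0\le2\bar\sigma\eta_0$, inequality \eqref{eq:basic} yields $\|\Delta\|_S\le C\bar\sigma\eta_0$.

\emph{Step 4: the error under $\Pi$.}
By \eqref{eq:E2} and \eqref{eq:approx},
\[
\|\Delta\|_\Pi^2\le2\E'\|F_0-T\|_\Pi^2+2\E'\|F_0-\Ts\|_\Pi^2\le8\|\Delta\|_S^2+C\delta_0^2\le C\bar\sigma^2\eta_0^2.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:upper}. The error never exceeds $4\alpha^2$, so assume that $\Phi_k<1$. Since $\rho\ge1$, this forces $n>1$. Then $\Phi_k=s_*/n$, where
\[
s_*=\min\big\{\rho^{2/d}n^{(d-1)/(dk)},\ (\rho^2n)^{1/(k+1)}\big\}\ge1.
\]
Let $s_0=\lceil s_*\rceil\le2s_*$.

If $k\ge2$, divide the data by $\alpha$. The two numbers in the definition of $s_*$ solve $s^{1-k}(\rho^2/s)^\gamma=s/n$ and $\rho^2s^{-k}=s/n$, respectively. Hence $\varepsilon_{s_0}^2\le s_0/n$, and Lemma~\ref{lem:ls} applies.

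If $k=1$, then $\Phi_1<1$ means that $n>\rho^2$, so $s_*=\rho\sqrt n=(R/\bar\sigma)\sqrt{m/N}$. Divide the data by $\bar\sigma$. The noise level becomes at most $1$, and the constraint set lies in $K(1,R/\bar\sigma)$. Since $(R/\bar\sigma)^2/s_0\le Ns_0/m$, Lemma~\ref{lem:ls} applies with radius $R/\bar\sigma$.

In the original units, both cases give the bound $C\bar\sigma^2(Ns_0+x)/m$, and $\bar\sigma^2Ns_0/m=\alpha^2s_0/n\le2\alpha^2\Phi_k$. Integrating over $x$ and using $Ns_0\ge1$ gives the bound in expectation.\qed

\subsection{Proof of Theorem \ref{thm:small}}
Rescale so that $R=1$. Then $\sigma\le1$, and $\Delta=\hat T-\Ts$ has entries in $[-2,2]$. Fix $x>0$. As before, $\E'$ averages over encodings with the data held fixed.

\paragraph{The error on the sample.}
Let $s=\lceil\min\{(m/(\sigma^2N))^{1/(k+1)},(m/N)^{1/k}\}\rceil$, where the first term is infinite if $\sigma=0$. The minimum is at least $1$, so
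\begin{equation}\label{eq:schoice}
s^{-k}+\sigma^2Ns/m\le3(\sigma^2N/m)^{k/(k+1)}+N/m.
\end{equation}
For $w\in\mathcal W_s$, the function $P_w/(2s)^{d-1}$ takes values in $[0,1]$ and has $\Pi$-mean at most $Cs^{-k}$. Put $\delta^2=s^{-k}+(N+x)/m$. By \eqref{eq:up} and \eqref{eq:count}, with probability at least $1-e^{-x}$ we have $\E_SP_w\le Cs^{d-1}\delta^2$ for all $w\in\mathcal W_s$. On this event, the encoding $Z$ of $\hat T$ with parameter $s$ satisfies $\E'\|D(Z)-\hat T\|_S^2\le C\delta^2$.

With probability at least $1-e^{-x}$, inequality \eqref{eq:gauss} holds for all lists $z$ with $X=D(z)-\Ts$ and $y=x+\ell(z)$. Since $\Delta=\E'(D(Z)-\Ts)$, Cauchy--Schwarz gives
\[
\langle\xi,\Delta\rangle_S\le C(\|\Delta\|_S+\delta)\sqrt{(Ns+x)/m}.
\]
By \eqref{eq:basic} and \eqref{eq:schoice},
\begin{equation}\label{eq:insample}
\|\Delta\|_S^2\le C\big((\sigma^2N/m)^{k/(k+1)}+(N+x)/m\big).
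\end{equation}

\paragraph{The error under $\Pi$.}
Let $J$ be the least odd positive integer with $2^J\ge m/N$, and let $a$ range over $\{1,1/2,\dots,2^{-J}\}$. By the last claim of Theorem~\ref{thm:code} and Chebyshev's inequality, an encoding of $\hat T$ with parameter $\lceil C/a^2\rceil$ errs by more than $a/4$ at a given entry with probability at most $1/16$. Take $J$ independent such encodings $Z_1,\dots,Z_J$, and let $\bar T$ be the entrywise median of the decoded tensors. At a given entry, $\bar T$ errs by more than $a/4$ with probability at most $2^J16^{-J/2}\le N/m$. So $f=\one\{|\bar T-\Ts|>3a/4\}$ satisfies, at every entry,
\[
\one\{|\Delta|>a\}-N/m\le\E'f\le\one\{|\Delta|>a/2\}+N/m.
\]
The function $f$ is determined by $a$ and the $J$ lists. Apply \eqref{eq:down} for all $a$ and all lists $z_1,\dots,z_J$, with $y=x+\log(J+1)+\sum_h\ell(z_h)$. By \eqref{eq:kraft}, these inequalities hold together with probability at least $1-e^{-x}$. Averaging them over the encodings gives
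\[
\E_\Pi\one\{|\Delta|>a\}\le2\E_S\one\{|\Delta|>a/2\}+C(NJ/a^2+x)/m.
\]
Entrywise, $\Delta^2\le4^{-J}+4\sum_aa^2\one\{|\Delta|>a\}$ and $\sum_aa^2\one\{|\Delta|>a/2\}\le6\Delta^2$. Hence
\[
\|\Delta\|_\Pi^2\le C\big(\|\Delta\|_S^2+(NJ^2+x)/m\big).
\]
Combine this with \eqref{eq:insample} and $J\le C\log(em/N)$, and integrate over $x$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
The next lemma places a hypercube inside $K(\alpha,R)$. When $\sigma=0$, read $\min\{1,a^2/\sigma^2\}$ as $1$.

\begin{lem}\label{lem:cube}
Let $q,p,a$ be real numbers with
\[
1\le q\le N,\quad1\le p\le q^{k-1},\quad0<a\le\alpha,\quad a^2qp^d\le R^2,\quad\frac mN\min\Big\{1,\frac{a^2}{\sigma^2}\Big\}\le q^k.
\]
Then $\mathcal M_k\ge c\,a^2pq^{1-k}$.
\end{lem}

\begin{proof}
Put $q_0=\max\{1,\lfloor q/2\rfloor\}$ and $p_0=\min\{\lfloor p\rfloor,q_0^{k-1}\}$. These positive integers satisfy $q/4\le q_0\le\min\{q,N/2\}$ and $4^{-k}p\le p_0\le p$.

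\emph{A code.}
To $b\in\{0,\dots,q_0-1\}^k$ associate the word $v=(v_2,\dots,v_d)$ given by
\[
v_j=\sum_{h=0}^{k-1}b_h\binom{j-2}h\bmod q_0.
\]
The first $k$ letters depend on $b$ through a unit triangular matrix, so distinct vectors $b$ give distinct words. Choose $p_0$ values of $(b_1,\dots,b_{k-1})$ and let $b_0$ be arbitrary. This gives a set $\mathcal C$ of $q_0p_0$ words. In each position, each letter occurs in exactly $p_0$ of them.

Label $i\in[N]$ by $\lambda(i)=\lfloor q_0(i-1)/N\rfloor$. For $i\in[N]$ and $v\in\mathcal C$, define the cell
\[
E_{i,v}=\{\omega:\ i_1=i,\ \ \lambda(i_j)=v_j\text{ for }2\le j\le d\}.
\]
The cells are disjoint. With $\theta=2^{1-d}$, we claim that
\begin{equation}\label{eq:cell}
\frac1N\Big(\frac\theta{q_0}\Big)^k\le\Pi_k(E_{i,v})\le\frac1N\Big(\frac2{q_0}\Big)^k.
\end{equation}
Each label is carried by at most $2N/q_0$ indices, and $i_1,\dots,i_{k+1}$ are independent and uniform. This gives the upper bound.

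For the lower bound, let $v$ come from $b$. With probability $(\theta/q_0)^k$ we have $q_0\beta_0-b_0\in[\frac12,\frac12+\theta)$ and $q_0\beta_h-b_h\in[0,\theta)$ for all $h\ge1$. Since $\theta\sum_h\binom{j-2}h\le\frac12$, this event implies
\[
q_0\{f(j-2)\}\in[v_j+\tfrac12,\ v_j+1)\qquad(2\le j\le d).
\]
By \eqref{eq:Pik}, $q_0(i_j-1)/N$ is at most this number, and differs from it by less than $q_0/N\le\frac12$. Hence $\lambda(i_j)=v_j$ for all $j\ge2$, which proves \eqref{eq:cell}.

\emph{A hypercube.}
For signs $\zeta=(\zeta_{i,v})$ define
\[
T_\zeta(\omega)=\sum_{v\in\mathcal C}a\,\zeta_{i_1,v}\prod_{j=2}^d\one\{\lambda(i_j)=v_j\}.
\]
This tensor equals $a\zeta_{i,v}$ on $E_{i,v}$ and vanishes outside the cells. In the displayed factorization, the rows of the first factor have norm $a\sqrt{q_0p_0}$, and the rows of the other factors have norm $\sqrt{p_0}$. Thus $\|T_\zeta\|_{\max}^2\le a^2q_0p_0^d\le R^2$, and $T_\zeta\in K(\alpha,R)$.

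\emph{Assouad's argument.}
Let $Q_+$ and $Q_-$ be the laws of the data under two sign patterns that differ only on one cell $E$. For a single observation, the Hellinger affinity is
\[
1-\Pi_k(E)\big(1-e^{-a^2/(2\sigma^2)}\big)\ge1-\kappa,\qquad\kappa=\Pi_k(E)\min\{1,a^2/\sigma^2\},
\]
where the exponential is $0$ if $\sigma=0$. We have $\kappa\le1/N\le1/2$. By \eqref{eq:cell} and the last hypothesis, $m\kappa\le8^k$. Le Cam's inequality bounds $\int\min\{dQ_+,dQ_-\}$ from below by half the squared affinity, so
\[
\int\min\{dQ_+,dQ_-\}\ge\tfrac12(1-\kappa)^{2m}\ge\tfrac12e^{-4m\kappa}\ge c.
\]
Every real $y$ satisfies $(y-a)^2+(y+a)^2\ge2a^2$. So the risk of any estimator on the cell $E$, averaged over the two patterns, is at least $ca^2\Pi_k(E)$. Averaging over the other signs and summing over the $Nq_0p_0$ cells gives
\[
\mathcal M_k\ge c\,a^2p_0q_0^{1-k}\ge c\,a^2pq^{1-k}.\qedhere
\]
\end{proof}

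To prove the theorem, note that $n=(m/N)\min\{1,\alpha^2/\sigma^2\}\le m/N\le N^k$.

Suppose first that $n\le\rho^{2k}$. Take
\[
a=\alpha,\qquad q=\max\{1,n^{1/k}\},\qquad p=\min\{q^{k-1},(\rho^2/q)^{1/d}\}.
\]
Then $q\le\min\{N,\rho^2\}$, so $p\ge1$ and Lemma~\ref{lem:cube} applies. It gives
\[
\mathcal M_k\ge c\,\alpha^2\min\{1,\rho^{2/d}q^{1-k-1/d}\}.
\]
If $n<1$, the minimum equals $1$. If $n\ge1$, it is the minimum of the first two terms of \eqref{eq:Phi}. This proves the first part.

Suppose now that $n>\rho^{2k}$. Take
\[
p=1,\qquad q=\min\Big\{\Big(\frac{R^2m}{\sigma^2N}\Big)^{\frac1{k+1}},\ \Big(\frac mN\Big)^{\frac1k}\Big\},\qquad a=\frac R{\sqrt q}.
\]
Since $R^2m/(\sigma^2N)\ge\rho^2n$ and $m/N\ge n$, we have $\rho^2\le q\le N$, and so $a\le\alpha$. If the first term attains the minimum, then $(m/N)a^2/\sigma^2=q^k$. If the second does, then $m/N=q^k$. In either case Lemma~\ref{lem:cube} applies and gives
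\[
\mathcal M_k\ge cR^2q^{-k}=c\max\Big\{R^{\frac2{k+1}}\Big(\frac{\sigma^2N}m\Big)^{\frac k{k+1}},\ \frac{R^2N}m\Big\}.
\]
This proves the second part.\qed

\section{Future directions and open problems}\label{sec:open}
The nonconvexity of the max-qnorm does not improve the worst-case rate under arbitrary sampling, but it does as soon as the coordinates are pairwise independent. Several questions remain.
\begin{itemize}
\item For $\sigma\ll\alpha$ and $n>\rho^{2k}$, our bounds on the term $R^2N/m$ differ by a factor $\log^2(em/N)$. What is the correct power of the logarithm?
\item We found the worst case over $\mathcal P_k(L)$ for $m\le N^{k+1}$. Is there a formula for the minimax risk under an individual distribution, valid for all $m$?
\item Our constants are not optimized and grow quickly with $d$. The rates for growing order are open.
\item Can the faster rates be attained in polynomial time once $m$ is large enough, under $k$-wise independence alone?
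\end{itemize}

\end{document}
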